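# How Lean Can a Sketch Be? Per-Workload Space Bounds for Order-Independent Frequency Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** SALSA saves memory in frequency sketches by merging counters when they overflow. It is known to be at least as accurate as a sketch whose counters are all as long as its longest one. This leaves open how much a better encoding, or a different sketch, could save.

We answer this up to a constant factor for *canonical* sketches, whose state depends only on the hash functions and the frequency vector. We consider insertion-only streams dominated by a workload $f$, success probability $2/3$ per query, and an error target $4\le\Delta\le\max_y f_y/4$. The optimal space is $\Theta\big(\sum_y\min\{1,f_y/\Delta\}^2\log\max\{f_y,\Delta\}\big)$ bits. The lower bound holds for nonlinear sketches designed for $f$. SALSA Count Sketch meets it without knowing $f$ or $\Delta$, if an item of frequency above $\Delta^2$ may err by the square root of its frequency. A different merging rule removes this allowance. We also prove a per-workload lower bound for sketches with probabilistic counters, provided the distribution of their answers does not depend on the arrival order. That bound is tight on several families of workloads.

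## I. Introduction

The Count-Min Sketch (CMS) [2] and the Count Sketch (CS) [3] estimate item frequencies using arrays of shared counters. Their analyses determine the number of counters, but their memory also depends on the length of each counter.

Ben Basat, Einziger, Mitzenmacher and Vargaftik [1] observed that the best length depends on the workload. Their scheme, SALSA, begins with short counters and joins neighbors on overflow. Their theorems compare SALSA with one competitor: the fixed-size sketch determined by SALSA's longest counter.

We compare SALSA with every sketch whose state is independent of the arrival order, including sketches built for the workload at hand. This class contains all linear sketches and also nonlinear ones, such as sum-merge SALSA CMS. The usual proofs that counters must be long delete items from the stream, so they do not apply when there are only insertions.

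**Our Contributions:** Let $f_1\ge\dots\ge f_n$ be the frequencies of a workload, and let $\Delta$ be an integer with $4\le\Delta\le f_1/4$. With logarithms in base two, put
$$a_y=\min\{1,f_y/\Delta\},\qquad k=\sum_y a_y^2,\qquad \Gamma=\sum_{y:f_y>\Delta}\log\frac{f_y}{\Delta},$$
and
$$B=k\log\Delta+\Gamma,\qquad B^-=\sum_y a_y^2\log\frac2{a_y}+\Gamma,\qquad B^+=k\log\frac{2\sum_y a_y}{k}+\Gamma .$$

The task is to estimate any given frequency $g_x$ to within $\max\{\Delta,\sqrt{g_x}\}$, with probability $2/3$, on every insertion-only stream dominated by $f$. We prove the following.

- **The space of canonical sketches is $\Theta(B)$** (Theorem VI.5). The same holds if the error must be at most $\Delta$ for every item.
- **SALSA CS solves the task in $O(B)$ bits** (Theorem V.3). It needs only pairwise independent hashing and no parameter beyond its size. Thus no canonical sketch beats it by more than a constant factor in memory, on any workload.
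- **Probabilistic counters need $\Omega(B^-)$ bits** if the distribution of the answers is independent of the order (Theorem VI.3). For this class, $O(B^+)$ bits suffice (Theorem VII.1). These bounds agree on several families of workloads, but not on all.
- **The standard worst-case bounds cannot be improved canonically.** For $p\in\{1,2\}$, and for large enough volume $N$ and universe, an $(\epsilon,\delta)$ $L_p$ guarantee requires $\Omega(\epsilon^{-p}\log\delta^{-1}\log N)$ bits, even without deletions (Theorem VII.2).

The constants are large and we have not optimized them.

## II. Related Work

Counter Pools [4] and Sublime [5] follow SALSA and store counters of varying length exactly. Sublime also proves a space lower bound for sketches of growing streams. Estimators shorten counters by updating them at random [6], [7]. Our Theorem VII.1 adapts the accelerated counters of Bhattacharyya, Dey and Woodruff [8].

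Minton and Price [9] bound the number of linear measurements needed for point queries in the worst case. When deletions are allowed, worst-case bit bounds follow from encoding data at geometrically spaced scales [10], [11]. They also follow from the coin problem of Braverman, Garg and Woodruff [12], extended to several passes in [13].

Without deletions, set disjointness [14] accounts for a constant number of bits per counter. Stronger bounds are known for one-sided error [15]. Braverman and Zamir [16] obtained the additional logarithm for estimating the second moment. To our knowledge, no per-workload bit bound for two-sided point queries has been published, even for linear sketches.

We borrow two ideas from these works. Theorem VII.2 uses the geometric encoding of [10], [11]. Lemma VI.1 uses the information measure of [12] and sums it over time scales, as in [12], [16]. Our additions are a replacement for deletions and a test that turns accuracy on one large item into sensitivity to every small one.

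Order independence appears in the path-independent automata of [17], [18], where deletions make the states a group. Our states need not form one, since counters may saturate or merge. Related classes have been studied for distinct counting [19] and set reconciliation [20].

## III. Preliminaries

A stream is a sequence of unit insertions from $U=\{1,\dots,u\}$. We write $g$ for its frequency vector and $e_x$ for the unit vector of item $x$.

A *workload* is a list of positive integers $f_1\ge\dots\ge f_n$ with $n\le u$, padded with zeros. It *dominates* $g$ if $g\le f$ after some renaming of the items. Throughout, $\Delta$ is an integer with $4\le\Delta\le f_1/4$. Some upper limit is necessary, because a constant answer suffices when $\Delta\ge f_1/2$.

A sketch is *$\Delta$-accurate on $f$* if, for every stream dominated by $f$ and every $x$,
$$\Pr\big[|\widehat g_x-g_x|\le\max\{\Delta,\sqrt{g_x}\}\big]\ge 2/3 .$$
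It is *strictly* $\Delta$-accurate if this holds with tolerance $\Delta$. Our per-workload lower bounds assume only the weaker requirement. The two tolerances coincide when $g_x\le4\Delta$.

For any vector $g$ and real $D\ge4$, define $k(g,D)$ and $B(g,D)$ as in Section I, so that
$$B(g,D)=\sum_y\min\{1,g_y/D\}^2\log\max\{g_y,D\}.$$
Both quantities are nondecreasing in each $g_y$ and nonincreasing in $D$.

**Sketches:** An $M$-bit sketch has a read-only random seed $\rho$, which is not charged, and at most $2^M$ states. The seed fixes the initial state. An update or query may use the seed, the current state, the item, and fresh coins.

A sketch is *canonical* if, for each seed, its state is a function $\sigma(g)$ of the frequency vector. It is *order-oblivious* if the distribution of each answer, over the seed and all coins, depends only on the frequency vector and the queried item.

Canonical sketches are order-oblivious. So are canonical sketches fed by fixed-rate sampling, and CMS with Morris counters. Conservative update, max-merging and Misra–Gries [21] depend on the order, and our main lower bounds do not cover them.

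**SALSA CS [1]:** A row has $w$ slots of $s$ bits, where $w$ is a power of two and $s\ge2$ is an even constant. One more bit per slot records the layout. The functions $h:U\to[w]$ and $\xi:U\to\{\pm1\}$ are uniform, pairwise independent, and independent of each other.

A *block* is a dyadic interval of slots. Its *volume* is $\sum g_y$ and its *value* is $\sum\xi(y)g_y$, both summed over the items hashed into it. Each counter occupies a block and holds its value in sign-magnitude form. On overflow, it is replaced by one counter for the parent block. We let merging continue as far as needed, and the row *fails* if a counter spanning all of it overflows. The estimate for $x$ is $\xi(x)$ times the counter containing $h(x)$.

We use only one property of the overflow rule:

> $(*)$ A counter of $m$ slots overflows only if its volume is at least $2^m$.

**A Canonical Version:** The layout of SALSA CS can depend on the order, because signed values rise and fall. *Two-sided SALSA CS* instead stores the totals of the positive and the negative items separately, each in half of the counter's bits. It also satisfies $(*)$.

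This version is canonical. Call a block of $m$ slots *overloaded* if one of its totals is at least $2^{sm/2}$. Totals only grow, so every merged counter has an overloaded half. Conversely, an overloaded block cannot be a union of counters, since $\sum_i(2^{t_i}-1)<2^{\sum_i t_i}$. Hence the row has failed exactly when the whole row is overloaded. Otherwise, its counters are the maximal blocks among the single slots and the blocks with an overloaded half. The same argument shows that sum-merge SALSA CMS is canonical.

**Information:** We use the chain rule, data processing, and three standard facts.

1. If $X_1,X_2,\dots$ are independent given $R$, then $I(S;X_1,X_2,\dots\mid R)\ge\sum_i I(S;X_i\mid R)$.
2. (Fano) If $X$ is uniform on $q$ values and can be guessed from $S$ with probability $\pi$, then $I(S;X)\ge\pi\log q-1$.
3. (Pinsker) If $Z$ is a fair bit and the acceptance probability of a test on $S$ differs by $\eta$ between $Z=0$ and $Z=1$, then $I(S;Z)\ge\eta^2/2$.

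## IV. Techniques

**Amplifying Instead of Deleting:** With deletions, one exposes a small part of a stream by removing the large part. In a canonical sketch, one can enlarge the small part without knowing it.

**Lemma IV.1.** *Fix the seed of a canonical sketch, a frequency vector $c$, and an integer $t\ge1$. Then $\sigma(c+td)$ is determined by $\sigma(c+d)$, for all frequency vectors $d$.*

*Proof.* Suppose $\sigma(c+d)=\sigma(c+d')$. For $0\le j<t$, append the updates $jd+(t-j-1)d'$ to both streams. This gives
$$\sigma\big(c+(j+1)d+(t-j-1)d'\big)=\sigma\big(c+jd+(t-j)d'\big).$$
Chaining these equalities yields $\sigma(c+td)=\sigma(c+td')$. ∎

**Probing a Small Item:** A sketch need not estimate an item of size $v\ll\Delta$. However, $O(\Delta/v)$ batches of that size make a large item. If order does not matter, each batch must leave a trace.

Call $\{1\}$ and $\{2,\dots,n\}$ the two *active sets*. A *probe* of $y$ inserts a fixed number of copies of $y$, queries $y$, and accepts if the answer exceeds $2\Delta$.

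**Lemma IV.2.** *Let a sketch be order-oblivious and $\Delta$-accurate on $f$. Let $Y$ be an active set, $y\in Y$, and $v\ge1$ an integer. Let $G\le f$ be a random frequency vector supported on $Y$, independent of the sketch's randomness, with $G_y+v\le\Delta$. Then some probe of $y$ has acceptance probability at least $v/(12\Delta)$ higher after $G+ve_y$ than after $G$.*

*Proof.* Let $r=\lfloor3\Delta/v\rfloor+1\le4\Delta/v$. Let $\alpha_j$ be the probability that the answer for $y$ exceeds $2\Delta$ on $G+jve_y$.

For $j\le r$, the frequency of $y$ is at most $G_y+v+3\Delta\le4\Delta\le f_1$. If $y\ne1$, then item $1$ is absent and we may exchange the names $1$ and $y$. So $f$ dominates all these vectors.

The frequency of $y$ is at most $\Delta$ for $j=0$ and exceeds $3\Delta$ for $j=r$. Accuracy gives $\alpha_0\le1/3$ and $\alpha_r\ge2/3$. Hence $\alpha_{j+1}-\alpha_j\ge1/(3r)$ for some $j<r$. Take the probe that inserts $jv$ copies. ∎

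**From Sensitivity to Information:** A small shift carries more information when the background noise is small. The next bound requires control of the noise under only one of the two hypotheses.

**Lemma IV.3.** *Let $Z$ be a fair bit, $W\in[-1,1]$, and $0<\eta\le\nu$. Write $\mathbb E_z$ for expectation given $Z=z$. If $\mathbb E_0W=0$, $\mathbb E_0W^2\le\nu$ and $\mathbb E_1W\ge\eta$, then $I(Z;W)\ge\eta^2/(18\nu)$.*

*Proof.* Put $\lambda=\eta/(6\nu)\le1/6$, $q(1\mid W)=e^{\lambda W}/2$ and $q(0\mid W)=1-q(1\mid W)$. Cross-entropy is at least entropy, so in nats,
$$I(Z;W)\ge\mathbb E\ln\big(2q(Z\mid W)\big)\ge\tfrac12\lambda\eta+\tfrac12\mathbb E_0\ln(2-e^{\lambda W}).$$
On $[-1/6,1/6]$, the second derivative of $\ln(2-e^t)$ is at least $-4$. Thus $\ln(2-e^t)\ge-t-2t^2$ there, and
$$I(Z;W)\ge\tfrac12(\lambda\eta-2\lambda^2\nu)=\frac{\eta^2}{18\nu}.$$
The information in bits is larger. ∎

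## V. SALSA on a Given Workload

Fix a stream with frequency vector $g$ and a queried item $x$. For a power of two $m\le w$, let $J_m$ be the block of $m$ slots containing $h(x)$. Each $y\ne x$ hashes into $J_m$ with probability $m/w$.

We first bound the error in all short blocks at once. This lets us ignore the dependence between the layout and the signs.

**Lemma V.1.** *Let $b\le w$ be a power of two and $D\ge4$. Except with probability $3b\,k(g,D)/w$, for every $m\le b$, the value of $J_m$ times $\xi(x)$ is within $D$ of $g_x$.*

*Proof.* At most $k(g,D)$ items have frequency above $D$. The probability that one of them, other than $x$, lands in $J_b$ is at most $b\,k(g,D)/w$.

The remaining items other than $x$ contribute to $J_m$ a signed sum whose second moment is at most $(m/w)\,k(g,D)D^2$. Its absolute value exceeds $D$ with probability at most $m\,k(g,D)/w$. The powers of two $m\le b$ sum to less than $2b$. ∎

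Next, we show that $x$ rarely lands in a long counter.

**Lemma V.2.** *Let $D\ge\max\{4,\sqrt{g_x}\}$, let $b$ be the least power of two with $b\ge8\log D$, and let $w>b$. The probability that the row fails, or that the counter of $x$ has more than $b$ slots, is at most $17B(g,D)/w$.*

*Proof.* By $(*)$, either event implies that some $J_m$ with $m>b$ has volume at least $2^{m/2}$. Here $m\ge32$ and $g_x\le D^2\le2^{m/2-1}$. So the other items contribute at least $2^{m/2-1}$.

Truncate their frequencies at that level. Markov's inequality and a union bound show that the probability is at most
$$\frac1w\sum_y\ \sum_{m>b}m\min\{1,\ 2g_y2^{-m/2}\},$$
where $m$ ranges over powers of two.

Fix $y$ and put $F=\max\{g_y,D\}$. For $m>8\log F$ we have $2^{-m/2}\le F^{-2}2^{-m/4}$. Also, $\sum_{m=32,64,\dots}m2^{-m/4}\le1/4$. These terms therefore total at most $g_y/F^2\le g_y^2/F^2$.

Terms with $b<m\le8\log F$ exist only if $g_y>D$, and they total at most $16\log g_y$. The double sum is thus at most $k(g,D)+16B(g,D)\le17B(g,D)$. ∎

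**Theorem V.3.** *One row of SALSA CS, or of two-sided SALSA CS, with $w\ge195B(f,\Delta)$ slots is $\Delta$-accurate on $f$.*

*Proof.* Let $f$ dominate $g$, and take $D=\max\{\Delta,\sqrt{g_x}\}$. Then $B(g,D)\le B(f,\Delta)$. The number $b$ of Lemma V.2 satisfies
$$b<16\log D\le16\log f_1\le16B(f,\Delta)<w.$$
Since $k(g,D)\log D\le B(g,D)$, the two lemmas bound the error probability by $(48+17)B(g,D)/w\le1/3$. ∎

**Strict Accuracy:** We allowed error $\sqrt{g_x}$ because a very large item widens its own counter and collects more noise, an effect noted in [4]. A global merging rule avoids this.

For each $m$, consider the partition of the row into blocks of $m$ slots. Encode both totals of each block with the Elias gamma code, which takes at most $1+2\log(1+t)$ bits for a total $t$. The *folded sketch* keeps the finest partition whose encoding fits in $w$ bits, and fails if there is none.

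A partition that stops fitting never fits again, and coarser partitions can be computed from finer ones. So the folded sketch can be maintained in $O(w)$ bits and is canonical.

**Theorem V.4.** *For an absolute constant $C$, the folded sketch with $w\ge C\cdot B(f,\Delta)$ is strictly $\Delta$-accurate on $f$.*

*Proof.* Let $K$ be the power of two in $[9k,18k)$. Items with $g_y\le\Delta$ have total volume at most $k\Delta^2$. By concavity and subadditivity of $\log(1+t)$, the partition into $K$ blocks takes at most
$$2K+4K\log(1+\Delta^2)+4\sum_{y:g_y>\Delta}\log(1+g_y)=O(B)$$
bits. It therefore fits, and the blocks in use have at most $b=w/K$ slots. Lemma V.1 bounds the error probability by $3k/K\le1/3$. ∎

## VI. Lower Bounds

Put $v_y=\min\{f_y,\Delta\}=a_y\Delta$. Then
$$B=\sum_y a_y^2\log\frac1{a_y}\;+\;\Gamma\;+\;\sum_y a_y^2\log v_y. \tag{1}$$
We charge the sketch for each term separately. Throughout this section, the sketch has $M$ bits and is $\Delta$-accurate on $f$.

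**Small Items:** We let items arrive at random times in $[0,1]$. Item $y$ shifts the acceptance probability of its probe by about $a_y$. A typical interval of length $\theta$ adds variance $O(\theta)$ to that probability. So for a time of about $\theta$, the state holds about $a_y^2/\theta$ bits on $y$. Each scale $\theta$ between $a_y$ and $1$ then costs about $a_y^2$ bits on average.

**Lemma VI.1.** *If the sketch is order-oblivious, then $M=\Omega\big(\sum_y a_y^2\log(2/a_y)\big)$. In particular, $k=O(M)$.*

*Proof.* It suffices to prove the bound with the sum restricted to each active set $Y$.

For $y\in Y$, draw a fair bit $Z_y$ and a uniform time $\tau_y\in[0,1]$. Draw also a uniform observation time $T\in[0,1]$. All these are independent, and ties have probability zero. At time $\tau_y$, insert $Z_yv_y$ copies of $y$.

Let $S_t$ be the state after all arrivals up to time $t$, and let $R=(\rho,(\tau_y)_y,T)$. Let $P_y$ list the pairs $(Z_z,S_{\tau_z})$ with $\tau_z<\tau_y$. Applying the chain rule in order of arrival,
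$$M\ge H(S_T\mid R)\ge\sum_{y\in Y}I(S_T;Z_y,S_{\tau_y}\mid P_y,R)\ge\sum_{y\in Y}I(S_T;Z_y\mid P_y,R). \tag{2}$$

Fix $y$ and put $\eta=a_y/12$. Apply Lemma IV.2 with $v=v_y$ and $G=\sum_{z\in Y\setminus\{y\}}Z_zv_ze_z$. We obtain a probe, run at the end of the stream, whose acceptance probability is at least $\eta$ higher for $Z_y=1$ than for $Z_y=0$. By order-obliviousness, this remains true conditioned on all the times.

Given $\rho$ and $(\tau_z)_{z\ne y}$, define $\psi_t(S)$ as the acceptance probability of the following experiment. Start from state $S$, process the items $z\ne y$ with $\tau_z>t$ using fresh bits $Z_z$, and run the probe.

Let $S^0_t$ be the run that omits $y$, and put $\Psi_t=\psi_t(S_t^0)$. This is a martingale with values in $[0,1]$, and its law does not involve $\tau_y$ or $T$. The function $V(t)=\mathbb E\Psi_t^2$ takes values in $[0,1]$ and satisfies
$$\mathbb E(\Psi_{t'}-\Psi_t)^2=V(t')-V(t)\qquad(t\le t').$$

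On the event $\tau_y<T$, let $S^-$ be the state just before $\tau_y$, and define
$$W=\psi_T(S_T)-\psi_{\tau_y}(S^-)\in[-1,1].$$
This is a function of $(S_T,P_y,R)$. Condition on $\tau_y=t$ and $T=t'>t$.

- If $Z_y=0$, then $W=\Psi_{t'}-\Psi_t$. It has mean zero and second moment $V(t')-V(t)$.
- If $Z_y=1$, the first term of $W$ averages to the acceptance probability with $y$ present. The second averages to the acceptance probability without $y$, since $S^-$ is independent of $Z_y$. So $W$ has mean at least $\eta$.

For $\theta\in\{1/2,1/4,\dots\}$, let $A_\theta$ be the event $\theta/2<T-\tau_y\le\theta$. Then
$$\Pr[A_\theta]=\int_{\theta/2}^{\theta}(1-\beta)\,d\beta\ge\theta/4 .$$
For each gap $\beta$,
$$\int_0^{1-\beta}\big(V(t+\beta)-V(t)\big)\,dt=\int_{1-\beta}^1V-\int_0^\beta V\le\beta .$$
Integrating over $\beta$ gives $\mathbb E[W^2\mathbf 1_{A_\theta}\mid Z_y=0]\le\theta^2/2$. Hence $\mathbb E[W^2\mid A_\theta,Z_y=0]\le2\theta$.

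Whenever $2\theta\ge\eta$, Lemma IV.3 now gives $I(Z_y;W\mid A_\theta)\ge\eta^2/(36\theta)$. There are at least $\log(1/\eta)$ such values of $\theta$.

The events $A_\theta$ are disjoint and determined by $R$, and $Z_y$ is independent of $(P_y,R)$. Therefore
$$I(S_T;Z_y\mid P_y,R)\ge\sum_\theta\Pr[A_\theta]\,I(Z_y;W\mid A_\theta)\ge\frac{\eta^2}{144}\log\frac1\eta .$$
Substituting into (2) proves the lemma. ∎

**Large Items:** The second term of (1) follows from a standard encoding argument, with no assumption about order.

**Lemma VI.2.** *$\Gamma\le3M+9k$.*

*Proof.* For each $y$ with $f_y>\Delta$, put $D_y=\max\{\Delta,\sqrt{f_y}\}$. Choose $g_y$ independently and uniformly among the multiples of $\lfloor3D_y\rfloor$ in $[0,f_y]$. The number of choices is
$$q_y\ge\frac{f_y}{3D_y}\ge\tfrac13\sqrt{f_y/\Delta}.$$
The choices are more than $2D_y$ apart, so an accurate answer identifies $g_y$. For the final state $S$, Fano's inequality gives
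$$I(S;g_y\mid\rho)\ge\tfrac23\log q_y-1\ge\tfrac13\log(f_y/\Delta)-3 .$$
There are at most $k$ such items, and these informations sum to at most $M$. ∎

Together, the two lemmas prove the following.

**Theorem VI.3.** *Every order-oblivious sketch that is $\Delta$-accurate on $f$ uses $\Omega(B^-)$ bits.*

**Low-Order Digits:** The last term of (1) counts digits that lie below the requested accuracy. A canonical sketch must still pay for them, because Lemma IV.1 can move any digit to the leading position.

**Lemma VI.4.** *If the sketch is canonical, then $\sum_y a_y^2\log v_y=O(M+k)$.*

*Proof.* Fix an active set $Y$. For $y\in Y$, let $\ell_y=\max\{0,\lfloor\log v_y\rfloor-1\}$. Draw independent fair bits $Z_{y,1},\dots,Z_{y,\ell_y}$ and set
$$g_y=\sum_{i=1}^{\ell_y}Z_{y,i}\,2^{\ell_y-i}.$$
Items outside $Y$ are absent. Let $\mathbf Z_i$ collect the bits with second index $i$.

For each $i$, write $g=c+d$, where $c$ is the contribution of $\mathbf Z_{<i}$. Put $g^{(i)}=c+2^{i-1}d$. By Lemma IV.1, $\sigma(g^{(i)})$ is a function of $\sigma(g)$, $\mathbf Z_{<i}$ and $\rho$. Hence
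$$M\ge\sum_i I\big(\sigma(g);\mathbf Z_i\mid\mathbf Z_{<i},\rho\big)\ge\sum_i\ \sum_{y:\ell_y\ge i}I\big(\sigma(g^{(i)});Z_{y,i}\mid\mathbf Z_{<i},\rho\big). \tag{3}$$

Both $c_y$ and $2^{i-1}d_y$ are less than $2^{\ell_y}$. So $g^{(i)}_y\le v_y$ for every $y$ and every choice of bits.

Fix $y$ with $\ell_y\ge i$. In $g^{(i)}$, the bit $Z_{y,i}$ has weight $v=2^{\ell_y-1}\ge v_y/8$. Thus $g^{(i)}=G+Z_{y,i}ve_y$, where $G$ is independent of $Z_{y,i}$, $G\le f$, and $G_y+v\le\Delta$.

Lemma IV.2 gives a test on $(\sigma(g^{(i)}),\rho)$ whose acceptance probability changes by at least $a_y/96$ with $Z_{y,i}$. That bit is independent of $(\mathbf Z_{<i},\rho)$. By Pinsker's inequality, its term in (3) is at least $(a_y/96)^2/2$.

It follows that $\sum_{y\in Y}a_y^2\ell_y=O(M)$. Now use $\ell_y\ge\log v_y-2$ and add the bounds for the two active sets. ∎

**Theorem VI.5.** *For every workload $f$ and integer $4\le\Delta\le f_1/4$, the least space of a canonical sketch that is $\Delta$-accurate on $f$ is $\Theta(B(f,\Delta))$ bits. The same holds for strict accuracy. If any canonical $M$-bit sketch is $\Delta$-accurate on $f$, then so is SALSA CS with $O(M)$ bits.*

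*Proof.* Lemmas VI.1, VI.2 and VI.4 bound each term of (1) by $O(M)$. Theorems V.3 and V.4 give the upper bounds. ∎

## VII. Consequences

**What Does Resizing Save?** Storing $k$ counters of the longest size takes about $k\log f_1$ bits, which can far exceed $B$. For example, take $\Delta=4$, one item of frequency $F$, and $\lceil\log F\rceil$ items of frequency $4$. Then $k\log f_1=\Theta(\log^2F)$, while $B=\Theta(\log F)$.

For a Zipf workload $f_i=\lfloor f_1i^{-\alpha}\rfloor$ with fixed $\alpha>1/2$, we get $k=\Theta((f_1/\Delta)^{1/\alpha})$ and $\Gamma=O(k)$. The canonical optimum is therefore $\Theta\big((f_1/\Delta)^{1/\alpha}\log\Delta\big)$.

**How Much Can Estimators Add?** By Theorem VI.3, order-oblivious estimators can remove at most the last term of (1), up to constants. The next construction often achieves this.

**Theorem VII.1.** *For each $f$ and $\Delta$, some order-oblivious sketch with $O(B^+)$ bits is strictly $\Delta$-accurate on $f$.*

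*Proof.* Define an estimator with states $i=0,1,\dots$ and step sizes
$$\kappa_i=\max\{1,\ \Delta(i+1)^{-2/3}/20\}.$$
An increment advances state $i$ with probability $1/\kappa_i$. State $i$ represents the count $\widehat t=\kappa_0+\dots+\kappa_{i-1}$.

The estimation error is a martingale. An increment in state $i$ adds variance $\kappa_i-1$, and that state receives at most $\kappa_i$ increments in expectation. So the variance is always at most $\sum_i\kappa_i(\kappa_i-1)\le\Delta^2/100$.

Moreover, $\widehat t\ge\Delta i^{1/3}/20$. After $t$ increments, Jensen's inequality gives $\mathbb E\log(1+i)\le3\log(1+20t/\Delta)$.

Take one CS row with $K=\lceil50k\rceil$ buckets. Track the positive and negative totals of each bucket with independent estimators, and store their states in Elias code. Items with $g_y\le\Delta$ have total volume at most $\Delta\sum_y a_y$. By concavity and subadditivity, the expected length is
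$$O\Big(K+K\log\big(1+\textstyle\sum_y a_y/K\big)+k+\Gamma\Big)=O(B^+).$$

Fail permanently if the length exceeds twenty times this bound. The length never decreases, so failure depends only on the final estimator states. The sketch is therefore order-oblivious.

It fails with probability at most $0.05$. As in Lemma V.1, collisions cause error above $\Delta/2$ with probability at most $5k/K\le0.1$. By Chebyshev's inequality, the two estimators cause error above $\Delta/2$ with probability at most $0.08$. These sum to less than $1/3$. ∎

The bounds $B^-$ and $B^+$ differ by one application of Jensen's inequality. They determine the order-oblivious optimum in the following cases.

- **Many small items.** Suppose that items of frequency at most $\Delta^{1-\gamma}$ contribute a constant fraction of $k$, for a fixed $\gamma>0$. Then $B^-=\Omega(B)$, and estimators save only a constant factor.
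- **Flat workloads.** Suppose that $f_1=4\Delta$, that all other items have frequency $v\le\Delta$, and that $(n-1)v^2\ge\Delta^2$. The optimum is $\Theta(k\log(2\Delta/v))$.
- **High skew.** For Zipf workloads with fixed $\alpha>1$, we have $\sum_y a_y=O(k)$, and the optimum is $\Theta(k)$. Estimators save a factor of $\Theta(\log\Delta)$, so Theorem VI.5 does not extend to all order-oblivious sketches.

For $1/2<\alpha\le1$, our two bounds need not match.

**Can the Worst-Case Guarantees Be Improved?** An $(\epsilon,\delta)$ $L_p$ guarantee requires $\Pr[|\widehat g_x-g_x|\le\epsilon\|g\|_p]\ge1-\delta$ for every $x$. On streams of volume at most $N$, CMS ($p=1$) and CS ($p=2$) provide it with $O(\epsilon^{-p}\log\delta^{-1}\log N)$ bits. No canonical sketch does asymptotically better.

**Theorem VII.2.** *Let $p\in\{1,2\}$, $\epsilon\le1/9$, $\delta\le1/16$, $N\ge\epsilon^{-2p}$ and $u\ge\epsilon^{-p}/\delta$. A canonical sketch with an $(\epsilon,\delta)$ $L_p$ guarantee on insertion-only streams of volume at most $N$ uses $\Omega(\epsilon^{-p}\log\delta^{-1}\log N)$ bits.*

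*Proof.* Take $K=\lfloor(9\epsilon)^{-p}\rfloor$ disjoint groups of $q=\lfloor1/(4\delta)\rfloor\ge4$ items. Let $r$ be the largest integer for which $A=4^{r-1}$ satisfies $3KA\le N$. Then $r=\Omega(\log N)$.

For each level $0\le j<r$ and group $i$, choose an independent uniform item $X_{j,i}$ from the group. Put
$$g=\sum_{j,i}4^je_{X_{j,i}}.$$

Fix $j$, and write $g=c+d$, where $c$ consists of the levels above $j$. By Lemma IV.1, the seed, $c$ and $\sigma(g)$ determine the state for $g'=c+4^{r-1-j}d$.

Each group has volume less than $3A$ in $g'$. Thus $\|g'\|_1\le N$ and $\epsilon\|g'\|_p\le3\epsilon AK^{1/p}\le A/3$. Within group $i$, the difference $g'_x-c_x$ is at least $A$ for $x=X_{j,i}$ and less than $A/3$ for every other $x$.

Querying the whole group therefore identifies $X_{j,i}$ with probability at least $1-q\delta\ge3/4$. By the chain rule and Fano's inequality,
$$M\ge\sum_{j,i}I\big(\sigma(g);X_{j,i}\mid X_{>j},\rho\big)\ge rK\big(\tfrac34\log q-1\big)\ge\tfrac14rK\log q. \qquad ∎$$

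The restriction on order is essential here. Misra–Gries [21] gives the $L_1$ guarantee deterministically with $O(\epsilon^{-1}(\log u+\log N))$ bits.

## VIII. Conclusions

At constant confidence, we have determined up to a constant factor the space that canonical frequency sketches need on each workload. SALSA's local merging rule attains it, apart from the square-root allowance for very large items. An asymptotically smaller sketch must use random updates or depend on the arrival order. When small items dominate the workload, even the distribution of its answers must depend on the order.

Two questions remain. One is to close the gap between $B^-$ and $B^+$. The other is to find the per-workload optimum for vanishing failure probability, where we have only the worst-case bound.
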